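# On the Expressive Power of Each Layer: A Tight Average-Case Depth Hierarchy for Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Sharir and Shashua showed that almost every function computed by a deep convolutional arithmetic circuit requires exponential size from a shallow one. Their result fixes the wiring of the shallower network, and does not bound its approximation error quantitatively. We prove a separation without these two restrictions, at every depth.

Consider a convolutional arithmetic circuit with $L$ layers, shared weights, normalized channels and pooling windows of size $k$. For almost every choice of weights, every $\Delta<L$ and all large $k$, the smallest sum-product network of depth $\Delta$ that has correlation above $e^{-ck}$ with this circuit has size $\exp(\Theta(k^{\lceil L/\Delta\rceil-1}))$. The competing network must be decomposable and complete. Its wiring, leaf functions and real weights are otherwise arbitrary.

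In particular, there are linear-size networks of depth $\Delta+1$ on $N$ inputs whose correlation with every network of depth $\Delta$ and size $\exp(cN^{1/\Delta})$ is at most $\exp(-cN^{1/\Delta})$. We prove related results for wide Gaussian networks with size-2 pooling, and for hierarchical mixture distributions in total variation. The main tool is an adaptive random restriction that preserves inner products and turns a generic network into a tensor product of identity matrices.

## 1 Introduction

A depth separation is most informative when it has three properties. It should hold for typical weights of a natural architecture. It should exclude approximation with constant error. And it should apply however the shallower network is wired, even if that network is only one layer short.

Cohen, Sharir and Shashua (2016) obtained the first property for convolutional arithmetic circuits, which are convolutional networks with linear activation and product pooling. They identified these networks with hierarchical tensor decompositions, and proved that outside a null set of weights a deep network cannot be reproduced by a small shallow one. The other two properties are absent from their theorems. The distance to the shallow class is shown to be positive, but it can be exponentially small (sec. 3.3). Networks of intermediate depth are required to keep the lower pooling windows of the target.

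Freeing the wiring leads to decomposable and complete *sum-product networks* (SPNs), known in complexity theory as set-multilinear circuits. Depth hierarchies are known for this class and for multilinear circuits (Raz and Yehudayoff, 2009; Martens and Medabalimi, 2014; Chillara et al., 2018). For general depths they concern exact computation of specially built functions. Cohen et al. raised this objection to the hierarchy of Martens and Medabalimi. To our knowledge, no separation of depth $\Delta+1$ from depth $\Delta$ with constant error was known for general $\Delta$, even for a single function.

We prove a separation with all three properties (thm. 1). It determines, up to a constant in the exponent, the size needed at every smaller depth. The lower bound applies to networks that achieve only exponentially small correlation with the target, and the matching upper bound is exact. Accepting a large error therefore changes only the constant in the exponent.

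The difficulty is that the rank arguments used against arbitrary wiring are fragile. They show that a matrix associated with the competitor falls short of full rank by a factor of about $\exp(N^{1/\Delta})$. The corresponding matrix of a generic deep network may have full rank and still carry almost all of its norm on a far smaller fraction of its singular values. Full rank then says nothing about approximation. We overcome this by splitting the target into pieces whose singular values are all equal, using operations that act on one input at a time and preserve inner products. These operations are borrowed from entanglement distillation in quantum information theory.

Sec. 2 fixes notation. Sec. 3 defines the target networks and gives the upper bound. Sec. 4 states the main theorem and outlines its proof, and sec. 5 discusses its scope. Two further theorems appear in app. A, complete proofs in app. B, and related work in app. C.

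## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$. Each of the inputs $x_1,\dots,x_N$ ranges over a space with a $\sigma$-finite measure $\mu$, typically the distribution of an input patch. Functions are real, and norms and inner products are taken in $L^2$ of the product measure. A function of the inputs in $S\subseteq[N]$ is a tensor with one mode for each $i\in S$. Multiplication of functions of disjoint inputs is the tensor product $\otimes$.

An *SPN* is a directed acyclic graph of gates. Each gate computes a function of a set of inputs, called its *scope*.

- A *leaf* computes an arbitrary $L^2$ function of one input.
- A *sum gate* computes an arbitrary real linear combination of children that have equal scopes (completeness).
- A *product gate* multiplies children that have disjoint scopes (decomposability).

The output has scope $[N]$. The *size* is the number of gates. The *depth* of a gate is the largest number of product gates on a path from it to a leaf, and the depth of the SPN is that of its output. Fan-in, fan-out and weights are unbounded.

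We measure approximation by
$$\operatorname{corr}(h,g)=\frac{|\langle h,g\rangle|}{\|h\|\,\|g\|},$$
with $\operatorname{corr}(h,0)=0$. If $\operatorname{corr}(h,g)\le\epsilon$, then $\|h-g\|^2\ge(1-\epsilon^2)\|h\|^2$.

A *product operator* is a linear map $K=K_1\otimes\cdots\otimes K_N$. If an SPN computes $g$, then applying $K_i$ to its leaves on input $i$ gives an SPN with the same graph that computes $Kg$.

Our targets will lie in $H^{\otimes N}$ for an $M$-dimensional space $H\subseteq L^2(\mu)$. Orthogonal projection onto $H^{\otimes N}$ is a product operator. It preserves inner products with the target and does not increase norms. In proving lower bounds we may therefore assume that all leaves lie in $H$, which we identify with Euclidean $\mathbb R^M$.

## 3 Convolutional Arithmetic Circuits

### 3.1 Deep Network with Shared Weights

Fix linearly independent *representation functions* $f_1,\dots,f_M\in L^2(\mu)$, a width $r$, and a depth $L$, with $M,r,L\ge2$. The weights are matrices
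$$A^0\in\mathbb R^{r\times M},\qquad A^1,\dots,A^{L-1}\in\mathbb R^{r\times r},\qquad A^L\in\mathbb R^{1\times r}.$$
Let $k_1,\dots,k_L\ge2$ be the pooling windows, and put $n_l=k_1\cdots k_l$ and $N=n_L$. Starting from $\phi^0_d=f_d$, the network computes
$$\psi^l_\gamma=\frac{\sum_\alpha A^l_{\gamma\alpha}\phi^l_\alpha}{\big\|\sum_\alpha A^l_{\gamma\alpha}\phi^l_\alpha\big\|},\qquad \phi^{l+1}_\gamma=(\psi^l_\gamma)^{\otimes k_{l+1}},\qquad h=\psi^L_1. \tag{1}$$
The first operation is a $1\times1$ convolution whose channels are scaled to unit norm. The second is product pooling over disjoint windows. Normalization only rescales the rows of the weight matrices, so $h$ is computed by an SPN of depth $L$ and size $O(N)$.

The windows arrange the inputs as the leaves of a tree. A node at level $l$ has $k_l$ children and $n_l$ leaves below it.

We call the weights *generic* if all entries and all $2\times2$ minors of every $A^l$ are nonzero. This excludes a set of Lebesgue measure zero.

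### 3.2 Trading Depth for Size

For $1\le\Delta<L$ define
$$\tau=\max_{1=l_1<l_2<\dots<l_{\Delta+1}=L}\ \ \min_{j\in[\Delta]}\ \frac{n_{l_{j+1}}}{n_{l_j}}. \tag{2}$$
When all windows equal $k$, this is $\tau=k^{\lceil L/\Delta\rceil-1}$.

**Proposition 1.** *An SPN of depth at most $\Delta$ and size at most $3Nr^\tau$ computes $h$.*

*Proof.* Consider consecutive levels $a,\dots,b$. Expanding eq. 1 writes each $\psi^b_\gamma$ as a linear combination of the $r^{n_b/n_a}$ tensor products of $n_b/n_a$ functions $\phi^a_\alpha$. Each such product is a single product gate over functions $\psi^{a-1}_\alpha$. Thus these levels can be merged into one product layer.

Form groups of levels greedily. Set $a_1=1$, and let $a_{j+1}$ be the first level $l$ with $n_l/n_{a_j}>\tau$, if there is one. If $a_{\Delta+1}$ existed, the sequence $a_1,\dots,a_\Delta,L$ would contradict eq. 2. Hence there are at most $\Delta$ groups, each with $n_b/n_a\le\tau$. The tree has fewer than $N$ internal nodes. Each contributes at most $r^\tau$ product gates and $r$ sum gates, and $rN$ leaves suffice. ∎

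The construction does not use sharing or normalization, and it preserves nonnegativity of the weights.

### 3.3 The Role of Normalization

Suppose the denominators in eq. 1 are omitted and all windows equal $k$. For almost all weights, one channel $\alpha$ has the strictly largest norm $\|\psi^0_\alpha\|$. After pooling it dominates the others by a factor $e^{\Omega(k)}$.

Up to relative error $e^{-\Omega(k)}$, each $\psi^1_\gamma$ is then $A^1_{\gamma\alpha}$ times the same rank-1 tensor. For almost all weights these coefficients have distinct nonzero absolute values, so the argument repeats at the next layer. The output is consequently within relative distance $e^{-\Omega(k)}$ of a rank-1 tensor.

An exact separation for almost all weights can therefore coexist with excellent approximation by a single product gate. Normalization prevents one channel from taking over in this way.

## 4 Theorems of Network Capacity

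Write $\kappa=\min\{k_2,\dots,k_L\}$, and note that $\kappa\le\tau$.

**Theorem 1.** *Fix representation functions and generic weights as in sec. 3.1. There are constants $c,C>0$, depending only on these data, with the following property. Suppose $k_1\ge C$ and $\kappa\ge C\log N$, and let $1\le\Delta<L$. Then every SPN of depth at most $\Delta$ and size at most $e^{c\tau}$ computes a function $g$ with*
$$\operatorname{corr}(h,g)\le e^{-c\kappa}.$$

Together with proposition 1, this shows that the least size needed at depth $\Delta$ is $e^{\Theta(\tau)}$, for every required correlation in $(e^{-c\kappa},1]$.

Take $L=\Delta+1$, let $k_1$ be a large constant, and let $k_2=\dots=k_L=k$ grow. Then $\tau=\kappa=k=\Theta(N^{1/\Delta})$, which gives the following.

**Corollary 1.** *For every $\Delta\ge1$, every width $r\ge2$ and almost all shared weights, the networks just described have depth $\Delta+1$ and size $O(N)$, and the following holds for some $c>0$ and all large $k$. Every SPN of depth $\Delta$ and size at most $\exp(cN^{1/\Delta})$ has correlation at most $\exp(-cN^{1/\Delta})$ with $h$.*

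Both exponents are optimal for these networks, up to the constant. For the size, this is proposition 1. For the correlation, expand the top two layers. This writes $h$ as a combination of unit tensors, each computed at depth $\Delta$ and size $O(N)$, with coefficients of total absolute value $e^{O(k)}$. Taking the inner product with $h$ shows that one of them has correlation $e^{-O(k)}$.

### 4.1 Proof Sketch

We apply a random product operator to both $h$ and $g$. It leaves some pairs of inputs with two dimensions each, and contracts every other input to a scalar. We arrange the results as matrices, with one member of each pair indexing rows and the other indexing columns. Pairs are placed at the $\Delta$ scales $n_{l_1},\dots,n_{l_\Delta}$ of eq. 2.

A network of depth $\Delta$ must pass from scopes of size $N$ to scopes of size 1 in $\Delta$ steps. Some product gate therefore jumps over a scale: its scope is about $\tau$ times that scale, while its children are smaller than it. The pairs at that scale leave many of these children with unequal numbers of row and column modes. This lowers the rank by a factor $e^{\Omega(\tau)}$.

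For the target, we choose the operators so that each pair carries a $2\times2$ identity matrix. We move down the tree and treat each node in one of two ways.

- We contract half of its children in a way that identifies the channel. The remaining children then decouple.
- We contract its children in a way that eliminates all channels except two, while keeping those two in balance. This leaves an invertible $2\times2$ matrix between two chosen inputs, which we turn into the identity.

The operators jointly form an isometry, so $\langle h,g\rangle$ is the sum of the inner products of the restricted tensors. A matrix of low rank has small correlation with an identity matrix, and the theorem follows.

### 4.2 Generalization

Thm. 1 requires windows of at least logarithmic size above the first layer. In app. A we treat the HT model of Cohen et al., whose windows have size 2. With Gaussian weights and width at least $N$, approximating it at depth $\Delta$ requires size $\exp(\Omega(N^{1/\Delta}))$. We also prove a hierarchy in total variation for SPNs that represent probability distributions.

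## 5 Discussion

Cohen et al. found that the cost of truncating a network is doubly exponential in the number of layers removed. Thm. 1 gives the law when the shallower network chooses its own wiring. The cost is then doubly exponential in the *ratio* of the two depths. Removing one layer already costs $e^{\Theta(k)}$, and removing up to half of the layers changes only the constant in that exponent.

The condition on the weights is explicit, and two channels suffice. Since the competitor's weights are unbounded, the lower bound also covers approximations that rely on cancellation between very large terms.

The results have several limits. The constants in thm. 1 depend on the weights and on $L$. Thm. 2 has absolute constants and allows logarithmic depth, but it needs wide layers with unshared weights. We do not resolve the case of size-2 windows and constant width. The $L^2$ bounds concern score functions under product measures, and do not bound classification error. Finally, decomposability of the competitor is essential to the proofs.

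## Appendix A. Further Theorems of Network Capacity

The HT model has $N=2^L$ inputs, windows of size 2, separate weights at each node, and no normalization. A leaf $v$ computes $\psi^v_\gamma=\sum_d a^v_{\gamma d}f_d$. An internal node $v$ with children $v',v''$ computes
$$\psi^v_\gamma=\sum_{\alpha=1}^r a^v_{\gamma\alpha}\,\psi^{v'}_\alpha\otimes\psi^{v''}_\alpha,\qquad\gamma\in[r].$$
The output $h$ is the first channel of the root.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $f_1,\dots,f_M$ be orthonormal, with $M\ge2$. Let $r\ge N$, and let all weights of the HT model be independent standard Gaussians. For $1\le\Delta<L$ put $\tau=2^{\lceil L/\Delta\rceil-1}\ge N^{1/\Delta}/2$. With probability at least $1-Ce^{-c\tau}$, every SPN of depth at most $\Delta$ computes a function $g$ with*
$$\operatorname{corr}(h,g)\le C(s\Delta)^{1/4}e^{-c\tau},$$
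*where $s$ is its size.*

By proposition 1, the resulting size bound is tight up to a factor $O(\log r)$ in the exponent, for fixed $\Delta$. It remains super-polynomial in $N$ whenever $\Delta=o(\log N/\log\log N)$.

Next let the inputs range over $[M]$. Let $T^0,\dots,T^L$ be row-stochastic matrices of the same shapes as $A^0,\dots,A^L$. They define a hierarchical mixture on $N=k^L$ inputs:
$$P^0_\gamma(d)=T^0_{\gamma d},\qquad P^l_\gamma=\sum_\alpha T^l_{\gamma\alpha}(P^{l-1}_\alpha)^{\otimes k},\qquad P=P^L_1.$$

**Theorem 3.** *Fix generic $T^0,\dots,T^L$. There is $c>0$ such that the following holds for all large $k$. Every distribution $Q$ computed by an SPN with nonnegative weights and leaves, depth less than $L$, and size at most $e^{ck}$ satisfies*
$$d_{TV}(P,Q)\ge1-e^{-ck}.$$

Proposition 1 represents $P$ exactly at depth $L-1$ with size $e^{O(k)}$, so this size bound is also tight up to the constant.

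## Appendix B. Proofs

The positive constants $c,C$ may change from line to line. They never depend on the windows or on the competing SPN.

### B.1 Random Patterns and the Rank of an SPN

A *pattern* is a vector $\sigma\in\{0,\pm1\}^N$. Write $\sigma(S)=\sum_{i\in S}\sigma_i$. A tensor has *shape* $\sigma$ if its mode $i$ has dimension 2 when $\sigma_i\ne0$ and dimension 1 otherwise.

For such a tensor $u$ with scope $S$, let $[u]$ be the matrix with rows indexed by the $+1$ modes and columns by the $-1$ modes. If it has $D_+$ rows and $D_-$ columns, define the *relative rank*
$$\operatorname{relrk}(u)=\frac{\operatorname{rank}[u]}{\sqrt{D_+D_-}}.$$
Relative rank is subadditive, is multiplicative under tensor products, and satisfies
$$\operatorname{relrk}(u)\le2^{-|\sigma(S)|/2}\le1. \tag{3}$$

Fix $q\in(0,1/2]$. Let a set $V\subseteq[N]$ be partitioned into blocks of size $b\ge2$. A *stage* on $V$ treats the blocks independently, as follows.

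1. A block is *used* with probability $1/2$.
2. A used block is *active* with probability $q$.
3. An active block draws two distinct points $i,i'$ from itself, and sets $\sigma_i=1$ and $\sigma_{i'}=-1$. We require that $i$ be uniform, and that given $i$, each value of $i'$ have probability at most $2/b$.

All other points of used blocks receive $\sigma=0$. For a parameter $t>0$, put $m=qt/1024$.

**Lemma 1.** *Let $S_1,\dots,S_p$ be disjoint sets. Suppose each meets $V$ in at most $\max\{1,b/4\}$ points, and their union $Y$ meets $V$ in at least $tb/32$ points. Run a stage on $V$. Suppose that, given the set of used blocks, the values of $\sigma$ outside these blocks are independent of steps 2 and 3. Then, except with probability $3e^{-m/8}$, at least $m/4$ of the numbers $\sigma(S_a)$ are odd.*

*Proof.* Each block contains at most $b$ points of $Y$. By the Chernoff bound, the used blocks contain at least $|Y\cap V|/4\ge tb/128$ points of $Y$, except with probability $e^{-t/512}$. Condition on such a set of used blocks, and on $\sigma$ outside them.

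Generate the remaining randomness in two rounds. First, each used block draws its pair and becomes a *candidate* with probability $2q$. Second, each candidate is activated by a fair coin.

Expose the first round block by block, maintaining a set $R$ that is initially empty. *Select* a block if it is a candidate, its point $i$ lies in a set $S_a$ not yet included in $R$, and $i'\notin S_a$. Upon selection, add $S_a$ to $R$, together with the set containing $i'$ if there is one.

Given the past, a block $B$ is selected with probability
$$p_B\ge 2q\cdot\frac{|B\cap(Y\setminus R)|}{b}\cdot\frac12 .$$
Let $X$ be the number of selected blocks. Each selection adds at most $b$ points of $V$ to $R$. Hence $X<m$ implies
$$\sum_Bp_B\ge q(t/128-m)\ge4m.$$
An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{-I}\le e^{-p/2}$. Therefore $\mathbb E\exp(-X+\frac12\sum_Bp_B)\le1$, and Markov's inequality gives $\Pr[X<m]\le e^{-m}$.

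Activating a block adds a fixed vector to $(\sigma(S_a)\bmod2)_a\in\mathbb F_2^p$. The vector of each selected block has a 1 in a coordinate where those of all earlier selected blocks vanish. These $X$ vectors are thus linearly independent.

Fix the coins of the unselected blocks. The parity vector is then uniform on an affine space of dimension $X$, so some $X$ of its coordinates are independent fair bits. By Hoeffding's inequality, at least $X/4$ of them equal 1, except with probability $e^{-X/8}$. Adding the three failure probabilities proves the lemma. ∎

Now let $U\subseteq[N]$ carry partitions $\mathcal B_1,\dots,\mathcal B_\Delta$, each refining the next. Suppose the blocks of $\mathcal B_j$ have size $b_j$, where
$$b_1\ge2,\qquad b_{\Delta+1}:=|U|,\qquad b_{j+1}\ge tb_j\quad(j\in[\Delta]).$$
Put $U_\Delta=U$. For $j=\Delta,\dots,1$, run a stage on the blocks of $\mathcal B_j$ inside $U_j$, and let $U_{j-1}$ be the union of the unused blocks. Set all unassigned entries of $\sigma$ to zero. We call the result a *multiscale pattern*.

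**Lemma 2.** *Let an SPN of size $s$ and depth at most $\Delta$ compute $g$. Let $\rho(\sigma)$ be the maximum of $\operatorname{relrk}(Kg)$ over all product operators $K$ into shape $\sigma$. For a multiscale pattern,*
$$\mathbb E\rho(\sigma)\le4s\Delta\,2^{-m/8}.$$

*Proof.* Call a gate with scope $S$ *$j$-heavy* if $|S|\ge2$ and $|S\cap U_j|\ge b_{j+1}/16$. Call it *$j$-small* if $|S\cap U_j|\le\max\{1,b_j/4\}$. Call a product gate *deficient* if $\sigma$ has odd sum on the scopes of at least $m/4$ of its children.

Fix a product gate and $j\in[\Delta]$. Condition on the stages that precede stage $j$, and suppose the gate is $j$-heavy. There are two cases.

- At least half of $S\cap U_j$ lies in $j$-small children. Later stages depend on stage $j$ only through its set of used blocks, so lemma 1 applies. The gate is deficient except with probability $3e^{-m/8}$.
- At least half of $S\cap U_j$ lies in the other children. By the Chernoff bound, at least a quarter of these points remain in $U_{j-1}$, except with probability $e^{-t/512}$. Some child that is not $j$-small then keeps at least a quarter of its points of $U_j$, and is $(j-1)$-heavy.

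A union bound shows that, except with probability $3s\Delta e^{-m/8}$:

$(\ast)$ For every $j\in[\Delta]$, every $j$-heavy product gate is deficient or has a $(j-1)$-heavy child.

Assume $(\ast)$, and replace every deficient gate by zero. We claim that every $j$-heavy gate of depth at most $j$ now computes zero. For $j=0$ there are no such gates, because gates of depth zero have scopes of size one. For $j\ge1$, the claim for product gates follows from $(\ast)$ and the claim for $j-1$. It passes upward to sum gates, whose children have the same scope. The output is $\Delta$-heavy, so it becomes zero.

Perform these replacements one at a time. Replacing a gate whose current value is $u$ changes the output by $u\otimes w$, for some tensor $w$ on the complementary inputs. This follows by induction along the graph, since a product gate has at most one child that depends on the replaced gate.

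Thus $g$ is a sum of at most $s$ terms $u\otimes w$, where $u$ factors over the scopes of the children of a deficient gate. By eq. 3 and multiplicativity, each term has relative rank at most $2^{-m/8}$ after $K$ is applied. Hence $\rho\le s2^{-m/8}$ whenever $(\ast)$ holds. Since $\rho\le1$ always, the lemma follows. ∎

### B.2 Restrictions That Preserve Inner Products

A *measurement* of one mode is a finite family of matrices $K_a$ acting on that mode, with $\sum_aK_a^\top K_a=I$. The index $a$ is its *outcome*. We use three kinds.

- Contraction with the vectors of an orthonormal basis. This reduces the mode to dimension 1.
- A *filter* $K$ with $\|K\|\le1$, completed by the failure outcome $(I-K^\top K)^{1/2}$.
- A coin toss, given by $K_a=\sqrt{p_a}\,I$.

A *protocol* is a finite sequence of measurements, each chosen according to the earlier outcomes. Each complete sequence of outcomes $\omega$ determines a product operator $K_\omega$. By induction $\sum_\omega K_\omega^\top K_\omega=I$, so $u\mapsto(K_\omega u)_\omega$ is an isometry.

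For a unit tensor $u$ and a random unit tensor $e$, write $u\to_\epsilon e$ if there are a protocol, reals $c_\omega$ with $\sum_\omega c_\omega^2=1$, and unit tensors $e_\omega$, such that
$$\sum_\omega\|K_\omega u-c_\omega e_\omega\|^2\le\epsilon^2,$$
and $e$ is distributed as $e_\omega$ when $\omega$ has probability $c_\omega^2$.

By the triangle inequality and the isometry property, errors add when protocols are composed. They also add when protocols act on separate factors of a tensor product, and in that case the results are independent. Contracting all modes with orthonormal bases gives $u\to_0 1$.

Let $J_{ii'}$ be the unit tensor $I_2/\sqrt2$ on modes $i,i'$. For a pattern $\sigma$ built from pairs, let $J_\sigma$ be the tensor product of $J_{ii'}$ over its pairs.

**Lemma 3.** *Suppose $h\to_\epsilon J_\sigma$ for a random pattern $\sigma$. Suppose also that $\operatorname{relrk}(Kg)\le\rho(\sigma)$ for every product operator $K$ into shape $\sigma$. Then*
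$$|\langle h,g\rangle|\le\big(\epsilon+\sqrt{\mathbb E\rho(\sigma)}\big)\|g\|.$$

*Proof.* The matrix $[J_\sigma]$ is $D^{-1/2}$ times a $D\times D$ permutation matrix. Bounding the nuclear norm of $[u]$ by $\sqrt{\operatorname{rank}[u]}\,\|u\|$ gives $|\langle J_\sigma,u\rangle|\le\sqrt{\operatorname{relrk}(u)}\,\|u\|$. Therefore
$$|\langle h,g\rangle|=\Big|\sum_\omega\langle K_\omega h,K_\omega g\rangle\Big|\le\epsilon\|g\|+\sum_\omega|c_\omega|\sqrt{\rho(\sigma_\omega)}\,\|K_\omega g\|.$$
Apply Cauchy–Schwarz, using $\sum_\omega\|K_\omega g\|^2=\|g\|^2$. ∎

The next lemma is a real version of the argument of Walgate et al. (2000).

**Lemma 4.** *Let $u,u'$ be unit tensors on the same modes. Each of the following can be achieved by a protocol whose outcomes $z$ form an orthonormal basis of rank-1 tensors.*

1. *(Separating.) $\sum_z|\langle z,u\rangle\langle z,u'\rangle|=|\langle u,u'\rangle|$.*
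2. *(Erasing.) $|\langle z,u\rangle|=|\langle z,u'\rangle|$ for every $z$.*

*Proof.* Let $a,b$ be arbitrary tensors on these modes. Write $a_v,b_v$ for their contractions with a vector $v$ in the first mode, whose dimension is $d$. The quadratic form $v\mapsto\langle a_v,b_v\rangle$ has trace $\langle a,b\rangle$.

There is an orthonormal basis on which this form equals $\langle a,b\rangle/d$. To find it, choose a unit vector with this value by the intermediate value theorem, and repeat in its orthogonal complement. Measure the first mode in this basis, and continue with $a_v,b_v$ on the next mode.

At the end, $\langle z,a\rangle\langle z,b\rangle$ equals $\langle a,b\rangle$ divided by the total dimension, for every $z$. Taking $(a,b)=(u,u')$ proves part 1. Taking $(a,b)=(u+u',u-u')$ proves part 2. ∎

### B.3 Proof of Theorem 1

We first record bounds that are uniform in the windows. Write eq. 1 as $\psi^l_\gamma=\sum_\alpha B^l_{\gamma\alpha}\phi^l_\alpha$.

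Suppose the Gram matrix of the $\phi^l_\alpha$ is the fixed Gram matrix of the $f_d$ (for $l=0$), or has spectrum in $[1/2,3/2]$ (for $l\ge1$). The rows of $A^l$ are nonzero and pairwise non-parallel. By compactness there is $\theta<1$, independent of the windows, such that
$$|\langle\psi^l_\alpha,\psi^l_\beta\rangle|\le\theta\qquad(\alpha\ne\beta). \tag{4}$$
For the same reason, all entries and $2\times2$ minors of $B^l$ have absolute values in $[c,C]$.

The next Gram matrix has unit diagonal, and its off-diagonal entries have absolute value at most $\theta^{k_{l+1}}$. This is at most $1/(2r)$ once the windows exceed a constant, so its spectrum lies in $[1/2,3/2]$. The bounds therefore hold at every level.

**Lemma 5 (decoupling a node).** *For $l\ge2$ and every $\gamma$, there is a random channel $\alpha$ such that*
$$\psi^l_\gamma\to_\epsilon(\psi^{l-1}_\alpha)^{\otimes\lceil k_l/2\rceil},\qquad\epsilon=Ce^{-ck_l},$$
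*where the result lives on the last $\lceil k_l/2\rceil$ children.*

*Proof.* Distribute the first $\lfloor k_l/2\rfloor$ children as evenly as possible among the unordered pairs of channels. On a child assigned to $\{\alpha,\beta\}$, run the separating protocol for $\psi^{l-1}_\alpha,\psi^{l-1}_\beta$.

For a joint outcome $z$, put $a_\alpha(z)=\langle z,(\psi^{l-1}_\alpha)^{\otimes\lfloor k_l/2\rfloor}\rangle$. For $\alpha\ne\beta$, the sum $\sum_z|a_\alpha(z)a_\beta(z)|$ factors over the children. A child assigned to $\{\alpha,\beta\}$ contributes at most $\theta$, by eq. 4. Any other child contributes at most 1, by Cauchy–Schwarz. The sum is thus at most $e^{-ck_l}$.

We have
$$K_z\psi^l_\gamma=\sum_\alpha B^l_{\gamma\alpha}\,a_\alpha(z)\,(\psi^{l-1}_\alpha)^{\otimes\lceil k_l/2\rceil}.$$
Keep only a term $\alpha(z)$ that maximizes $|a_\alpha(z)|$. The total squared error is at most
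$$C\sum_z\sum_{\beta\ne\alpha(z)}a_\beta(z)^2\le C\sum_{\alpha\ne\beta}\sum_z|a_\alpha(z)a_\beta(z)|\le Ce^{-ck_l}.$$
Rescaling the retained coefficients so that their squares sum to 1 at most doubles the error. ∎

**Lemma 6 (extracting a pair).** *There is a constant $q\in(0,1/2]$ with the following property. Let $l\ge1$, and let $i,i'$ be leaves below different children of a level-$l$ node. Then for every $\gamma$ we have $\psi^l_\gamma\to_0e$, where $e=J_{ii'}$ with probability $q$ and $e=1$ otherwise.*

*Proof.* We first construct, for every level $l\ge0$ and every leaf $i$ below a level-$l$ node, a *transport to $i$*. This is a protocol with a designated set of successful outcomes. A successful $K_\omega$ leaves mode $i$ with dimension 2 and all other modes with dimension 1. Writing $\mathbf e_1,\mathbf e_2$ for the standard basis of $\mathbb R^2$, we require
$$K_\omega\phi^l_1=\lambda_\omega\mathbf e_1,\qquad K_\omega\phi^l_2=\lambda_\omega\mathbf e_2,\qquad K_\omega\phi^l_\alpha=0\ \ (\alpha\ge3),\qquad\sum_{\omega\text{ successful}}\lambda_\omega^2\ge c.$$

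For $l=0$, the $f_d$ are linearly independent, so one filter suffices.

Suppose transports exist at level $l-1$. A successful one sends $\psi^{l-1}_\alpha$ to $\lambda_\omega\mathbf w_\alpha$, where
$$\mathbf w_\alpha=(B^{l-1}_{\alpha1},B^{l-1}_{\alpha2})\in\mathbb R^2.$$
These vectors are bounded, and their pairwise determinants are bounded away from zero. Let $\mathbf w_\beta^\perp$ be a unit vector orthogonal to $\mathbf w_\beta$. Treat the children of a level-$l$ node as follows.

1. On the child containing $i$, run a transport to $i$.
2. For each $\beta=3,\dots,r$, take a further child and run a transport to any of its leaves. Measure that leaf in a basis containing $\mathbf w_\beta^\perp$, and require that outcome.
3. On every remaining child, run the erasing protocol for $\psi^{l-1}_1,\psi^{l-1}_2$, and accept every outcome.

If all transports succeed and all required outcomes occur, step 2 annihilates $\phi^l_3,\dots,\phi^l_r$. The other two channels are mapped as
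$$\phi^l_1\mapsto\zeta\,\pi_1\mathbf w_1,\qquad\phi^l_2\mapsto\pm\zeta\,\pi_2\mathbf w_2,\qquad\text{where }\ \pi_\alpha=\prod_{\beta=3}^r\langle\mathbf w_\beta^\perp,\mathbf w_\alpha\rangle .$$
Here $|\pi_1|,|\pi_2|\ge c$, and the sign is determined by the outcomes. The scalar $\zeta$ is the product of the transport amplitudes and the erasing amplitudes $\langle z,\psi^{l-1}_1\rangle$.

On each erased child, the squared amplitudes sum to exactly 1. Only $r-1$ transports are used. Hence $\sum\zeta^2\ge c$, however large $k_l$ is. The matrix with columns $\pi_1\mathbf w_1$ and $\pm\pi_2\mathbf w_2$ has a bounded inverse. Filtering mode $i$ by a small constant multiple of that inverse completes the transport at level $l$.

To extract a pair, follow the same procedure, but in step 1 run transports to both $i$ and $i'$ in their respective children. This needs $k_l\ge r$. On success, $\psi^l_\gamma$ is mapped to the $2\times2$ matrix
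$$\zeta\big(B^l_{\gamma1}\pi_1\,\mathbf w_1\mathbf w_1^\top\pm B^l_{\gamma2}\pi_2\,\mathbf w_2\mathbf w_2^\top\big),\qquad\sum\zeta^2\ge c.$$
The matrix in parentheses has a bounded inverse. Filtering mode $i$ by a small constant multiple of that inverse leaves a multiple of $J_{ii'}$.

The total squared norm of the successful outcomes is at least a constant $q\le1/2$, which can be chosen uniformly in $l,\gamma,i,i'$. A final coin toss reduces it to exactly $q$. After any failure, contract all modes with orthonormal bases. ∎

*Proof of theorem 1.* Choose levels $l_1<\dots<l_{\Delta+1}$ that attain eq. 2. Prune the tree by keeping only the last $\lceil k_l/2\rceil$ children of each node at each level $l\ge2$. Let $U$ be the set of remaining leaves. Let $\mathcal B_j$ group these leaves by their ancestor at level $l_j$. The conditions preceding lemma 2 hold with $t=2^{-L}\tau$.

We apply a protocol to $h$, proceeding from level $L$ down to level 1. Up to the accumulated error, the tensor on reaching level $l$ is a product of the pairs already extracted and one function $\psi^l_{\gamma(v)}$ for each *live* node $v$ of that level. The labels $\gamma(v)$ are determined by earlier outcomes. Initially only the root is live.

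If $l=l_j$ for some $j\le\Delta$, each live node is used with probability $1/2$. A used node draws a uniformly random ordered pair of leaves of $U$ lying below two different children, and runs the protocol of lemma 6. This law of pairs meets the requirement in the definition of a stage, because the node has at least two remaining children, all containing equally many leaves of $U$.

Every other live node runs the protocol of lemma 5 if $l\ge2$, and its remaining children become live. If $l=1$, all of its modes are contracted.

The probabilities of being used, of drawing a given pair, and of success in lemma 6 do not depend on the labels. The extracted pairs therefore form exactly a multiscale pattern $\sigma$. Only lemma 5 introduces error, and the tree has fewer than $N$ internal nodes. Thus $h\to_\epsilon J_\sigma$ with $\epsilon\le CNe^{-c\kappa}$.

Lemmas 2 and 3 now give, for every SPN of depth at most $\Delta$ and size $s$,
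$$\operatorname{corr}(h,g)\le CNe^{-c\kappa}+2\sqrt{s\Delta}\;e^{-c\tau}.$$
Recall that $\tau\ge\kappa$. The theorem follows by taking its constant $C$ sufficiently large and its constant $c$ sufficiently small. ∎

### B.4 Proof of Theorem 2

All constants in this subsection are absolute. Rescaling a layer does not change correlations, so we give the leaf weights variance $1/M$ and all other weights variance $1/r$.

**Restriction.** Draw a multiscale pattern with $U=[N]$, $q=1/2$ and $t=\tau$. Its blocks are the subtrees at the levels that attain eq. 2, and its pairs are uniform among leaves below different children. Used blocks are disjoint subtrees containing at most one pair each. Hence $|\sigma(S)|\le1$ for the leaf set $S$ of every subtree.

Put $d_i=1+|\sigma_i|$. Independently for each $i$, let $K_i$ keep $d_i$ uniformly chosen distinct coordinates and multiply them by $\sqrt{M/d_i}$. Then $K=\bigotimes_iK_i$ satisfies $\mathbb E[K^\top K\mid\sigma]=I$, so $\langle h,g\rangle=\mathbb E\langle Kh,Kg\rangle$.

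Let $[Kh]$ have size $D\times D$, and let $\|\cdot\|_p$ denote the Schatten norms. We have
$$|\langle Kh,Kg\rangle|\le\|[Kh]\|_4\,\|[Kg]\|_{4/3}\le\|[Kh]\|_4\,\big(D\rho(\sigma)\big)^{1/4}\|Kg\|.$$
Hölder's inequality gives
$$|\langle h,g\rangle|\le\Phi^{1/4}(\mathbb E\rho)^{1/4}\|g\|,\qquad\text{where }\ \Phi=\mathbb E_{\sigma,K}\big[D\,\|[Kh]\|_4^4\big]. \tag{5}$$
The quantity $\Phi$ depends on the weights but not on $g$.

**Bounding $\Phi$.** Fix $\sigma$ and $K$. At a node $v$, let $X,X'$ be the matrices of two different restricted channels. With expectations over the weights, define
$$E^+_v=\mathbb E\operatorname{tr}(XX^\top X'X'^\top),\qquad E^-_v=\mathbb E\operatorname{tr}(X^\top XX'^\top X'),\qquad E^\times_v=\mathbb E\operatorname{tr}(XX'^\top XX'^\top).$$
Given the weights strictly below $v$, the channels are independent, identically distributed, centered Gaussians. Wick's formula therefore gives
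$$F_v:=\mathbb E\|X\|_4^4=E^+_v+E^-_v+E^\times_v.$$
Averaging over the weights at an internal node $v$ leaves a sum over two channel indices. Separating equal and unequal indices, and using independence of the two subtrees, yields
$$E^\bullet_v=\Big(1-\frac1r\Big)E^\bullet_{v'}E^\bullet_{v''}+\frac1rF_{v'}F_{v''}\qquad(\bullet\in\{+,-,\times\}).$$

Let the matrices at $v$ have $D_+$ rows and $D_-$ columns. At a leaf, $E^\pm=1/D_\pm$ and $E^\times=1/(D_+D_-)$. The recursion shows that $0\le E^\times_v\le\min\{E^+_v,E^-_v\}$ at every node.

Put $\Gamma_v=\max\{D_+E^+_v,\,D_-E^-_v\}$. Since $D_+/D_-\in[1/2,2]$, we have $F_v\le4\Gamma_v/D_\pm$ for either sign. Hence
$$\Gamma_v\le(1+15/r)\,\Gamma_{v'}\Gamma_{v''}.$$
Leaves have $\Gamma=1$, so at the root $DF\le3e^{15N/r}$. As $r\ge N$, this proves $\mathbb E\Phi\le C$.

**Bounding $\|h\|$ from below.** Let $Z_v$ be the mean of $\|\psi^v_\gamma\|^2$ given the weights strictly below $v$. It equals 1 at a leaf. At an internal node,
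$$Z_v=\frac1r\sum_\alpha\|\psi^{v'}_\alpha\|^2\,\|\psi^{v''}_\alpha\|^2.$$
Under the same conditioning, $\|\psi^v_\gamma\|^2/Z_v$ is a convex combination of squared standard Gaussians. By Jensen's inequality, its moments of orders $4$ and $-1/4$ are at most $C$.

Write $Z_v=Z_{v'}Z_{v''}W$. Given the weights strictly below $v'$ and $v''$, the variable $W$ is an average of $r$ independent variables with mean 1, whose moments of these two orders are bounded. So, conditionally, $\mathbb E(W-1)^4\le C/r^2$ and $\mathbb EW^{-1/4}\le C$.

For all $w>0$,
$$w^{-1/8}\le1-\tfrac18(w-1)+C(w-1)^2(1+w^{-1/8}).$$
Cauchy–Schwarz now gives $\mathbb EW^{-1/8}\le1+C/r$ under this conditioning. Induction over the tree yields $\mathbb EZ_{\rm root}^{-1/8}\le e^{CN/r}$, and therefore $\mathbb E\|h\|^{-1/4}\le C$.

**Conclusion.** Let $\delta>0$. By Markov's inequality, except with probability $Ce^{-\delta\tau}$ we have both $\Phi\le e^{\delta\tau}$ and $\|h\|^{-1}\le e^{4\delta\tau}$. On this event, eq. 5 and lemma 2 give
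$$\operatorname{corr}(h,g)\le(4s\Delta)^{1/4}\,e^{5\delta\tau}\,2^{-\tau/65536}$$
for all competing SPNs simultaneously. Take $\delta$ to be a sufficiently small constant. ∎

### B.5 Proof of Theorem 3

Let $\mu$ be counting measure on $[M]$, and let $f_d$ be the indicator of $d$. Let $A^l$ be the entrywise square root of $T^l$. These weights are generic and positive, and their rows have unit norm. Let $h\ge0$ be the resulting network of eq. 1.

**The network $h$ is close to $\sqrt P$.** Put $\delta_l=\max_\gamma\|\sqrt{P^l_\gamma}-\psi^l_\gamma\|$, so that $\delta_0=0$. For $l\ge1$ and a fixed $\gamma$, define the functions
$$F=\sum_\alpha A^l_{\gamma\alpha}\phi^l_\alpha,\qquad G=\Big(\sum_\alpha(A^l_{\gamma\alpha}\phi^l_\alpha)^2\Big)^{1/2}.$$
Then $\|G\|=1$. The triangle inequality in $\mathbb R^r$, applied pointwise, gives $\|\sqrt{P^l_\gamma}-G\|\le k\delta_{l-1}$.

Since $0\le G\le F$, we have $(F-G)^2\le F^2-G^2$. By eq. 4, $\|F-G\|^2\le r\theta^k$. Normalizing $F$ moves it by at most $\|F-G\|$. Hence $\delta_l\le k\delta_{l-1}+2\sqrt r\,\theta^{k/2}$, and $\|\sqrt P-h\|\le e^{-ck}$ for large $k$.

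**Decomposing $Q$.** Take $\Delta=L-1$, and let $U$, $b_j$ and $t$ be as in the proof of thm. 1. Define $j$-heavy and $j$-small gates as in lemma 2, with $U$ in place of every $U_j$. Call a product gate *splitting* if, for some $j\in[\Delta]$, it is $j$-heavy and all its children are $j$-small.

A child that is not $j$-small is $(j-1)$-heavy. So $(\ast)$ holds with "splitting" in place of "deficient". The replacement argument of lemma 2 then gives $Q=\sum_aQ_a$ with at most $s$ terms, where $s$ is the size of the SPN. Each $Q_a$ is a product of nonnegative functions, one on each child's scope of a splitting gate and one on the complementary inputs. The function $\sqrt{Q_a}$ factors in the same way and has norm at most 1.

**Bounding each term.** Let $j$ be the index associated with the splitting gate of $Q_a$. Run the protocol from the proof of thm. 1, using nodes only at level $l_j$. This produces a single stage on $U$, with error at most $CNe^{-ck}$.

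By lemma 1 and eq. 3, the restriction of $\sqrt{Q_a}$ has relative rank at most $2^{-m/8}$, except with probability $3e^{-m/8}$. Here $m\ge ck$. Lemma 3 gives $\langle h,\sqrt{Q_a}\rangle\le e^{-ck}$ for large $k$.

Finally, $h\ge0$ and $\sqrt Q\le\sum_a\sqrt{Q_a}$. Therefore
$$1-d_{TV}(P,Q)=\sum_x\min\{P(x),Q(x)\}\le\langle\sqrt P,\sqrt Q\rangle\le\|\sqrt P-h\|+\sum_a\langle h,\sqrt{Q_a}\rangle\le(s+1)e^{-ck}.$$
Decreasing $c$ proves the theorem. ∎

## Appendix C. Related Work

The network model and the question of how common depth efficiency is are due to Cohen et al. (2016). Khrulkov et al. (2018) proved an analogous almost-everywhere result for recurrent networks, and Sharir et al. (2016) proved one for hierarchical mixtures. These results use a fixed matricization against a prescribed competing architecture, and give no quantitative bound on the error.

Lower bounds for arbitrary wiring begin with Nisan and Wigderson (1997). They used random restrictions and partial derivatives to prove an $\exp(\Omega(N^{1/\Delta}))$ bound for set-multilinear circuits that compute iterated matrix multiplication exactly. Chillara, Limaye and Srinivasan (2019) obtained corresponding bounds for multilinear formulas.

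Raz and Yehudayoff (2009) separated adjacent depths of multilinear circuits super-polynomially, and Martens and Medabalimi (2014) transferred this to SPNs. The closest earlier hierarchy is that of Chillara, Engels, Limaye and Srinivasan (2018), who separate product depths $\Delta+1$ and $\Delta$ by $\exp(N^{\Omega(1/\Delta)})$. Their theorem covers general multilinear circuits and growing depths. It concerns exact computation of a particular polynomial.

App. B.1 follows the rank method of these papers, in particular their use of random restrictions to unbalance the factors of a product. The term relative rank is from Limaye, Srinivasan and Tavenas (2021). Aaronson (2004) observed that rank lower bounds extend to $L^2$ approximation when the singular values are flat, and applied this to structured quantum states. Our main addition is the construction that produces flat singular values from generic convolutional weights, at several scales at once, while losing almost none of the norm.

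Rossman, Servedio and Tan (2015) proved an average-case depth hierarchy for Boolean circuits, using random projections that are consistent with the uniform distribution. The identity $\sum_\omega K_\omega^\top K_\omega=I$ plays the corresponding role here. Our protocols are what quantum information theory calls local operations with classical communication. Filtering a pair to the identity matrix is the Procrustean method of Bennett et al. (1996). Concentrating entanglement on two sites by measuring the others was studied by Verstraete et al. (2004).

For other activation functions, Safran (2026) recently proved an exponential $L^2$ hierarchy between adjacent depths of ReLU networks, for specially constructed functions and distributions. Ren, Wang and Lee (2026) separate logarithmic from constant depth under regularity assumptions on the activations and bounds on the operator norms of the weights. Neither result addresses sum-product networks or almost all weights.
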